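# An exact approximation threshold for monotone Stackelberg mean-field games

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the limits of the optimization framework and the robustness theorem of Guo, Hu and Zhang for Stackelberg mean-field games. The followers have population-independent transitions and Lipschitz, Lasry–Lions monotone rewards. The leader has finitely many actions and an affine reward with values in $[0,1]$. She is paid at the worst $\epsilon$-Nash equilibrium, $\epsilon>0$, and is compared with the game value at a relaxed tolerance $\epsilon+\epsilon'$.

The threshold for her shortfall is shown to be exactly $\epsilon/(2\epsilon+\epsilon')$, which is $1/2$ without relaxation. Any larger shortfall can be guaranteed in time polynomial in the size of the game, the Lipschitz constant and $1/\epsilon$. Guaranteeing a smaller one in polynomial time would imply P = NP, already for two-period congestion games. If the rewards must be queried, it also takes exponentially many queries, even when the Nash equilibrium is unique. Finally, for each individual monotone game and any continuous leader reward, we identify the best guarantee that has short certificates in all refinements of the game. For affine rewards it is the value of a convex program.

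## 1 Introduction

In a Stackelberg mean-field game a leader commits to an action, and a continuum of followers then plays a mean-field game. A leader who cannot steer her followers, and who does not expect them to be perfectly rational, should judge an action by the worst approximate equilibrium that it admits.

Guo, Hu and Zhang [11] develop this point of view in discrete time and obtain two main results. First, the leader's worst-case reward is the value of an explicit constrained optimization problem. Second, although this value is unstable, a leader with an inexact model can protect herself by enlarging the followers' tolerance. She then earns almost the game value at a slightly relaxed tolerance.

There are two natural ways in which one would like to improve these results. The optimization problem is nonconvex, and one would like a tractable replacement, at least after the relaxation. Also, the robustness theorem asks the model to be accurate at *every* population distribution, and one would like accuracy at a moderate number of distributions to suffice.

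The natural class in which to hope for both is that of monotone games [18]. Here an approximate equilibrium can be computed with polynomial effort [13], and strong monotonicity makes the exact equilibrium unique. We show that both improvements are possible in this class at a definite price, and that the price cannot be lowered.

**Our work.** Let $J_\epsilon(a)$ be the leader's worst reward over the $\epsilon$-Nash equilibria that follow her action $a$, and let $V(\epsilon)=\max_aJ_\epsilon(a)$. For monotone followers, and a leader with finitely many actions and an affine reward in $[0,1]$, we consider the guarantee
$$
J_\epsilon(\hat a)\ \ge\ V(\epsilon+\epsilon')-\frac{\epsilon}{2\epsilon+\epsilon'} .
$$
It can be met, up to an arbitrarily small error, by solving one monotone variational inequality per action (Theorem 3.1). The reward model needs to be accurate at only one flow per action.

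Unless P = NP, the constant cannot be reduced in polynomial time, for any fixed rational ratio $\epsilon'/\epsilon\ge0$. This holds even with two leader actions and congestion costs that have a single kink (Theorem 3.3). The same constant is an unconditional threshold for query complexity (Theorem 3.4). In one-period games with many actions and $\epsilon'>0$, beating it costs as many queries as tabulating the whole reward function, up to a constant factor in the exponent.

We then turn from the worst case to individual games, with any horizon and any continuous leader reward. We replace the equilibrium constraint of [11] by a convex one. Every guarantee below the resulting value has a certificate of bounded size in all refinements of the game, that is, in all equivalent games obtained by duplicating actions. Every guarantee above it needs certificates of exponential size in some refinements (Theorem 4.2).

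**Other related works.** Occupation-measure formulations of mean-field games are developed in [12], and for monotone games in [13]. Without monotonicity, finding one equilibrium is PPAD-complete [24]. Later work on leaders includes learning algorithms [25] and a continuous-time pessimistic model in the limit $\epsilon\to0$ [19].

The closest hardness result for a leader is that of Gan, Han, Wu and Xu [10]. For one approximately rational follower they exclude a fully polynomial approximation scheme and give a quasi-polynomial one. There the difficulty is the search over the leader's mixed strategies, whereas here two pure actions suffice. Statistical barriers with one follower appear in [2]. Hardness of selecting among equilibria of general finite games is proved in [3, 7]. Approximate equilibria of congestion games are studied in [6, 20], and [20] observes that they can form a nonconvex set. We know of no earlier determination of an approximation threshold in the monotone case.

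Several ideas are borrowed. The upper bound is a perturbation argument in the spirit of Brøndsted and Rockafellar [4]. The convex constraint is built from the Fitzpatrick function [9], or equivalently from the enlargements of [5]. Hiding a solution among duplicated elements follows Vondrák's symmetry-gap method [23]. The passage from deciding to choosing is Selman's argument [22].

**Organization of the paper.** Section 2 sets up the model. Section 3 states the threshold theorems and Section 4 the result for individual games. Section 5 contains the proofs. Section 6 treats the principal–agent problem and the role of monotonicity.

## 2 Mathematical Framework of Monotone Stackelberg Mean-Field Games

### 2.1 Game setup

Time runs over $t=0,\dots,T$. The leader picks an action $a$ from a finite set $\mathcal A^\ell$ before play begins. The followers have finite state and action spaces $\mathcal S$ and $\mathcal A$. Write $\Delta$ for the set of distributions on $\mathcal S\times\mathcal A$, and put $N=(T+1)|\mathcal S||\mathcal A|$.

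**Followers' game.** Throughout, the followers' transitions do not depend on the population. The state-action flows generated by their policies therefore form a polytope
$$
X^a=\Big\{x\in\Delta^{T+1}:\ \sum_\alpha x_0(s,\alpha)=\mu_0^a(s),\quad \sum_\alpha x_{t+1}(s',\alpha)=\sum_{s,\alpha}x_t(s,\alpha)\,\mathbb P^a_t(s'|s,\alpha)\Big\}.
$$
We work with costs, the negatives of rewards. When the population distribution at time $t$ is $L\in\Delta$, the cost vector is $F^a_t(L)\in\mathbb R^{\mathcal S\times\mathcal A}$. Put $F^a(x)=(F^a_t(x_t))_{t=0}^T$.

**Assumption 2.1 (Monotone followers).** For all $a,t$ and $L,L'\in\Delta$,
$$
\langle F_t^a(L)-F^a_t(L'),L-L'\rangle\ge0,\qquad \|F^a_t(L)-F^a_t(L')\|_\infty\le C\|L-L'\|_\infty .
$$

The Lipschitz condition is the one imposed on rewards in [11, Assumption 4.7].

**Leader's game.** The leader's total expected reward is a continuous function $R^a$ on $X^a$. In Section 3 we also assume the following.

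**Assumption 2.2 (Affine leader).** $R^a(x)=1-\langle\lambda^a,x\rangle$ with $\lambda^a\in[-1,1]^N$, and $0\le R^a\le1$ on $X^a$.

Up to normalization, this holds when the leader's stage rewards are affine in the population and her transitions do not depend on it.

### 2.2 Game value

The exploitability of $x\in X^a$ is
$$
g^a(x)=\max_{z\in X^a}\langle F^a(x),x-z\rangle ,
$$
and $x$ is an *$\epsilon$-Nash flow* if $g^a(x)\le\epsilon$. In this notation the formulation of [11, Section 3] reads
$$
J_\epsilon(a)=\min\{R^a(x):x\in X^a,\ g^a(x)\le\epsilon\},\qquad V(\epsilon)=\max_aJ_\epsilon(a). \tag{2.1}
$$

Fix a tolerance $\epsilon>0$ and a relaxation $\epsilon'\ge0$, and set
$$
\theta=\epsilon+\epsilon',\qquad c=2\epsilon+\epsilon',\qquad b=\frac{\epsilon}{2\epsilon+\epsilon'}\le\frac12 .
$$
Thus $\epsilon=bc$ and $\theta=(1-b)c$.

**Definition 2.3 (Gap).** The *gap* of an action $a$ is $V(\theta)-J_\epsilon(a)$.

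For $\epsilon'=0$ this is the leader's suboptimality in the Stackelberg Nash equilibria of [11, Definition 2.2]. For $\epsilon'>0$, the inequalities of [11, Theorem 4.9] give an arbitrarily small gap, provided that the model is uniformly accurate and the relaxed problem is solved exactly.

A *query* is a pair $(a,y)$ with $y\in\Delta^{T+1}$, and its answer is $F^a(y)$. The transitions and the leader's reward are always known.

### 2.3 Example

The following game shows the mechanism behind the lower bounds.

**Example 2.4 (Masking the better action).** Let $T=0$, with one state and actions $0,1,2$. For $j=1,2$ put $\chi_j=(4L(0)+2L(j)-1)_+$, and let
$$
F(L)=\epsilon\,\big(2\chi_1+2\chi_2,\ 2+\chi_1,\ 2+\chi_2\big).
$$
This is the gradient of the convex function $2\epsilon(L(1)+L(2))+\frac\epsilon4(\chi_1^2+\chi_2^2)$, so it is monotone.

If the followers split evenly between actions 1 and 2, the costs are $(0,2\epsilon,2\epsilon)$ and the exploitability is $2\epsilon$. If all take action 1, the costs are $(2\epsilon,3\epsilon,2\epsilon)$ and the exploitability is only $\epsilon$. The same holds for action 2. Gathering makes the followers worse off, but it raises the cost of their best alternative by even more. So $\epsilon$-Nash equilibria of a crowd-averse game can rest on coordination.

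## 3 The Approximation Threshold

### 3.1 Attaining the threshold

For each action, the leader solves an auxiliary game in which the followers are paid for harming her. The rate of payment is adjusted so that the total subsidy is about $\theta$. She then takes the action that does best in its auxiliary game.

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold, and let $0<\eta\le1$. There is a deterministic algorithm that returns an action $\hat a$ with*
$$
1-J_\epsilon(\hat a)\le\Big(1+\frac\epsilon\theta\Big)\big(1-V(\theta)\big)+\eta . \tag{3.1}
$$
*In particular, the gap of $\hat a$ is at most $b+\eta$. The number of queries, arithmetic operations and Euclidean projections onto the polytopes $X^a$ is polynomial in $|\mathcal A^\ell|$, $N$, $C/\epsilon$, $\epsilon'/\epsilon$ and $1/\eta$.*

**Remark 3.2 (Accuracy at one flow).** The algorithm produces one flow $y^a$ for each action. Suppose it is run on estimated costs $\hat F$, and that both $F$ and $\hat F$ satisfy Assumption 2.1. The proof shows that (3.1) holds in the true game as soon as
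$$
\|F^a(y^a)-\hat F^a(y^a)\|_\infty\le\frac{\eta\epsilon}{20(T+1)}\quad\text{for each }a .
$$
No accuracy is needed elsewhere.

### 3.2 Hardness below the threshold

Call a game a *two-period congestion game* if $T=1$, the costs at time 0 do not depend on the population, and the cost at time 1 in state $s$ is $\kappa_s(\mu_1(s)-\tau_s)_+$. Here $\mu_1(s)$ is the mass in state $s$, and $\kappa_s,\tau_s\ge0$ may depend on the leader's action. Such games are monotone. They are given as input by their rational parameters.

**Theorem 3.3.** *Fix a rational ratio $\epsilon'/\epsilon\ge0$ and $\eta>0$. Unless P = NP, no polynomial-time algorithm returns an action of gap at most $b-\eta$ in every two-period congestion game satisfying Assumption 2.2. This holds even with two leader actions, costs in $[0,1]$, $C=1$, and $1/\epsilon$ bounded by a polynomial in the number of states.*

On these instances the algorithm of Theorem 3.1 runs in polynomial time, so the two bounds meet. The kink is essential: for affine monotone costs, $g^a$ is convex and (2.1) is a convex program.

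### 3.3 Queries below the threshold

The next result needs no complexity assumption and allows unlimited computation.

**Theorem 3.4.** *Let $0<\eta<b$, and let $n\ge m\ge1$ and $k\ge2$ be integers. There is a distribution over games with $T=0$, one follower state, $n+1$ follower actions and $k$ leader actions, with the following properties.*

1. *Each game satisfies Assumptions 2.1 and 2.2 with $C=10mc/\eta$. Each $F^a$ is the gradient of a strongly convex function, so the followers' Nash equilibrium is unique.*
2. *Any randomized algorithm that makes at most $Q$ queries returns an action of gap at least $b-\eta$ with probability at least*
$$
1-\frac1k-Q\Big(\frac{88\,m}{\eta^2n}\Big)^{\eta m/8}.
$$

**Corollary 3.5.** *Fix $\epsilon'/\epsilon>0$ and $0<\eta<b$. Consider all games satisfying Assumptions 2.1 and 2.2 with $T=0$, one follower state, $n+1$ follower actions, two leader actions and $C=10mc/\eta$, where $m$ is large and $n\ge176m/\eta^2$.*

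*A gap of at most $b+\eta$ is achieved with a number of queries polynomial in $n$. Achieving a gap below $b-\eta$ with probability $2/3$ has worst-case query complexity*
$$
\exp\big(\Theta(m\log(n/m))\big),
$$
*and a number of queries of this form already suffices for a gap of at most $0$. The constants depend only on $\eta$ and $\epsilon'/\epsilon$.*

The last upper bound comes from tabulating the costs and relaxing the tolerance as in [11]. In this regime, then, a leader who wants to beat $b$ cannot save much by giving up uniform accuracy.

## 4 The Best Certifiable Guarantee in a Given Game

In this section we fix the leader's action and drop it from the notation. The game $\mathcal M=(X,F,R)$ satisfies Assumption 2.1, and $R$ is any continuous function. For $x\in X$ and $w\in\mathbb R^N$ define
$$
\Gamma(x,w)=\max_{y\in\Delta^{T+1},\,z\in X}\big\{\langle F(y),x-y\rangle+\langle w,y-z\rangle\big\},
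$$
$$
\underline J_\epsilon=\inf\{R(x):x\in X,\ w\in\mathbb R^N,\ \Gamma(x,w)\le\epsilon\}. \tag{4.1}
$$
The function $\Gamma$ is a maximum of affine functions, so it is convex. Rearranging gives
$$
\Gamma(x,w)=\sum_{t=0}^T\Gamma_t+\max_{z\in X}\langle w,x-z\rangle,\qquad \Gamma_t=\max_{p\in\Delta}\langle F_t(p)-w_t,x_t-p\rangle\ge0 . \tag{4.2}
$$
By monotonicity $\Gamma(x,F(x))=g(x)$. Hence $\underline J_\epsilon\le J_\epsilon$.

Now replace each follower action by $n$ copies with the same transitions. Let $\Pi$ be the map that sums a distribution or a flow over copies, and let $\tilde y$ be the even split of $y$ among the copies.

**Definition 4.1 (Refinements and certificates).** An *$n$-fold refinement* of $\mathcal M$ is a game on the duplicated actions, with leader reward $R\circ\Pi$ and monotone Lipschitz costs, such that

- the cost vector at $\tilde y$ is $\Pi^\top F(y)$ for every $y\in\Delta^{T+1}$;
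- for every $\delta\ge0$, $\Pi$ maps its $\delta$-Nash flows onto those of $\mathcal M$.

A set of queries is a *certificate for $v$* in a game if $J_\epsilon\ge v$ holds for all monotone Lipschitz costs that give the same answers to those queries.

Every refinement has the same leader objective as $\mathcal M$ at every tolerance, and $\mathcal M$ is a 1-fold refinement of itself.

**Theorem 4.2.** *Let $\mathcal M$ satisfy Assumption 2.1, let $R$ be continuous, and let $\epsilon>0$.*

1. *If $v<\underline J_\epsilon$, there is a number $Q$ such that every refinement of $\mathcal M$, for every $n$, has a certificate for $v$ of size at most $Q$. If $R$ is convex, one can take $Q=2N+1$.*
2. *If $v>\underline J_\epsilon$, there are $c_0,C_0>0$ such that for all large $n$ some $n$-fold refinement has no certificate for $v$ of size less than $2^{c_0n}$. The refinement, and the competing costs that defeat smaller sets of queries, have Lipschitz constant at most $C_0n$.*

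So a method that outputs valid guarantees from subexponentially many queries cannot improve on (4.1) by a fixed amount across the refinements of any monotone game. Part 1 asserts that short certificates exist. We do not claim that they can always be found efficiently.

**Example 4.3.** Let $T=0$, with one state and two actions. The first is free, the second costs the mass $u$ that takes it, and $R=1-u$. Then $g=u^2$. Also $\inf_w\Gamma=\max_{y\in[0,1]}y(u-y)=u^2/4$, as one sees by taking $w=0$ for one inequality and $z=y$ for the other. For $\epsilon\le1/4$,
$$
J_\epsilon=1-\sqrt\epsilon,\qquad \underline J_\epsilon=1-2\sqrt\epsilon .
$$
In every refinement the leader's worst loss is $\sqrt\epsilon$. In some of them, certifying any fixed bound below $2\sqrt\epsilon$ takes exponentially many queries.

## 5 Proofs for the Main Results

**Proof of Theorem 3.1 and Remark 3.2.** Put $\kappa=\eta/5$ and $\xi=\kappa\epsilon$. Fix an action, drop it from the notation, and define on $X$
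$$
\sigma(y)=\frac{\theta-\xi}{\langle\lambda,y\rangle+\kappa},\qquad B(y)=F(y)-\sigma(y)\lambda .
$$

**Step 1.** We compute $y\in X$ such that
$$
\langle B(y),y-z\rangle\le\xi\quad\text{for all }z\in X. \tag{5.1}
$$
The map $-\sigma(y)\lambda$ is the gradient of the convex function $-(\theta-\xi)\log(\langle\lambda,y\rangle+\kappa)$, so $B$ is monotone. In the Euclidean norm it is Lipschitz with constant $\Lambda=\sqrt N C+\theta N/\kappa^2$, and $X$ has diameter at most $D=\sqrt{2(T+1)}$.

Run the extragradient iteration
$$
y^k=\mathrm{Proj}_X\Big(x^k-\frac{B(x^k)}{2\Lambda}\Big),\qquad x^{k+1}=\mathrm{Proj}_X\Big(x^k-\frac{B(y^k)}{2\Lambda}\Big).
$$
Let $x^*$ solve (5.1) with right-hand side $0$; it exists because $B$ is continuous and $X$ is compact and convex. Korpelevich's inequality for monotone $\Lambda$-Lipschitz maps ([16]; see [8, Section 12.1]) states that
$$
\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\tfrac34\|x^k-y^k\|^2 .
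$$
Hence some $k<K$ has $\|x^k-y^k\|\le2D/\sqrt{3K}$. The projection inequality gives $\langle B(x^k),y^k-z\rangle\le2\Lambda D\|x^k-y^k\|$, and therefore
$$
\langle B(y^k),y^k-z\rangle\le3\Lambda D\|x^k-y^k\|.
$$
So $K=\lceil48\Lambda^2D^4/\xi^2\rceil$ iterations give (5.1) with $\xi/2$ on the right. This $K$ is polynomial in the stated parameters.

For the rational games of Section 3.2, round each $x^{k+1}$ to polynomially many bits and project it back onto $X$. This adds an exponentially small term to Korpelevich's inequality and gives polynomial running time.

Under the hypothesis of Remark 3.2, replacing $\hat F$ by $F$ changes the left side of (5.1) by at most $\xi/2$, since $\|y-z\|_1\le2(T+1)$. Thus (5.1) holds for the true costs. The remaining steps use only (5.1) and the monotonicity of the true costs.

**Step 2.** Since $\langle\lambda,z\rangle\ge0$ on $X$, (5.1) gives
$$
\langle F(y),y-z\rangle\le\xi+\sigma(y)\langle\lambda,y\rangle\le\theta .
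$$
So $y$ is a $\theta$-Nash flow.

Now let $x$ be any $\epsilon$-Nash flow. By (5.1) with $z=x$ and by monotonicity,
$$
\sigma(y)\langle\lambda,x-y\rangle\le\langle F(y),x-y\rangle+\xi\le\langle F(x),x-y\rangle+\xi\le\epsilon+\xi .
$$
Moreover $\frac{\epsilon+\xi}{\theta-\xi}\le\frac\epsilon\theta\cdot\frac{1+\kappa}{1-\kappa}\le\frac\epsilon\theta+3\kappa\le2$. As $\langle\lambda,y\rangle\le1$, it follows that
$$
\langle\lambda,x\rangle\le\langle\lambda,y\rangle+\frac{\epsilon+\xi}{\theta-\xi}\big(\langle\lambda,y\rangle+\kappa\big)\le\Big(1+\frac\epsilon\theta\Big)\langle\lambda,y\rangle+\eta . \tag{5.2}
$$

**Step 3.** Let $\hat a$ minimize $\langle\lambda^a,y^a\rangle$. Each $y^a$ is a $\theta$-Nash flow, so this minimum is at most $1-V(\theta)$. Then (5.2) gives (3.1). Multiplying (3.1) by $1-b=(1+\epsilon/\theta)^{-1}$ and rearranging,
$$
V(\theta)-J_\epsilon(\hat a)\le b\,(1-J_\epsilon(\hat a))+\eta\le b+\eta. \qquad\square
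$$

**Proof of Theorem 3.3.** A Label Cover instance consists of a bipartite graph $(U,W,E)$ without isolated vertices and a map $p_{ij}:[q]\to[q]$ for each edge $(i,j)$. A labeling of the vertices satisfies $(i,j)$ if $p_{ij}$ sends the label of $i$ to the label of $j$.

We use the following consequence of the PCP and parallel repetition theorems [1, 21]. For each $\delta>0$ there are $q$ and a polynomial-time map from 3-CNF formulas to Label Cover instances with two properties. If the formula is satisfiable, some labeling satisfies every edge. If it is not, no labeling satisfies more than a fraction $\delta$ of the edges.

Fix a rational $\gamma$ with $0<\gamma<\min(b,\eta/2)$, and take $\delta=\gamma^3$.

**Step 1.** We turn an instance into a followers' game. Let $(i,j)$ be a uniformly random edge, with marginal laws $\mu_0$ on $U$ and $\nu$ on $W$. The states are $U\cup(W\times[q])\cup\{\bot\}$, the initial law is $\mu_0$, and the actions are $0,1,\dots,q$. At time 0, in state $i$:

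- Action $0$ is free and leads to $(j,\beta)$ with probability $\nu_j/q$, for each $j\in W$ and $\beta\in[q]$.
- Action $\alpha\in[q]$ costs $c$. With probability $b/q$ it leads to $(j,p_{ij}(\alpha))$, where $j$ is a uniformly random neighbor of $i$. Otherwise it leads to $\bot$.

At time 1 the cost in state $(j,\beta)$ is $cq\chi_{j\beta}$, where
$$
\chi_{j\beta}=\frac1\gamma\Big(\frac{q\,\mu_1(j,\beta)}{\nu_j}-b+\gamma\Big)_+ .
$$
All other costs vanish. The leader's reward is $1-u$, where $u$ is the mass that takes a nonzero action at time 0.

Let $\pi$ be the policy at time 0, and put
$$
v_{j\beta}=\mathbb E\Big[\sum_{\alpha\in[q]:\,p_{ij}(\alpha)=\beta}\pi(\alpha|i)\ \Big|\ j\Big].
$$
Then $\sum_\beta v_{j\beta}\le1$ and $q\mu_1(j,\beta)/\nu_j=bv_{j\beta}+1-u$. The total expected costs of the actions in state $i$ are
$$
K_i(0)=c\sum_{j,\beta}\nu_j\chi_{j\beta},\qquad K_i(\alpha)=c+\epsilon\,\mathbb E\big[\chi_{j,p_{ij}(\alpha)}\,\big|\,i\big]\ge c\quad(\alpha\neq0).
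$$
The exploitability is the population average of $K_i(\alpha)-\min K_i$.

**Step 2.** Suppose some labeling satisfies every edge, and let each $i$ play its label. Then $u=1$. Both $v_{j\beta}$ and $\chi_{j\beta}$ equal 1 if $\beta$ is the label of $j$, and 0 otherwise. Hence $\min K_i=K_i(0)=c$, while the action played costs $c+\epsilon$. This is an $\epsilon$-Nash flow, so $J_\epsilon=0$.

**Step 3.** Suppose no labeling satisfies more than a fraction $\gamma^3$ of the edges. Given $\pi$, label each $i$ at random according to $\pi(\cdot|i)$, arbitrarily if $0$ is drawn. Label each $j$ by a maximizer of $v_{j\beta}$. Taking the expected fraction of satisfied edges shows that
$$
\sum_{j,\beta}\nu_jv_{j\beta}^2\le\sum_j\nu_j\max_\beta v_{j\beta}\le\gamma^3 .
$$
If $u\ge1-b+2\gamma$, then $\chi_{j\beta}\le(v_{j\beta}/\gamma-1)_+\le v_{j\beta}^2/\gamma^2$. So $K_i(0)\le c\gamma$, and the exploitability is at least
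$$
uc(1-\gamma)\ge c(u-\gamma)>c(1-b)=\theta .
$$
Every $\theta$-Nash flow therefore has $u<1-b+2\gamma$. Hence $J_\theta\ge b-2\gamma>b-\eta$.

**Step 4.** Suppose a polynomial-time algorithm always returns an action of gap at most $b-\eta$. Given a formula $f$, let $f_0$ and $f_1$ be its two restrictions on the first variable. Let leader action $a\in\{0,1\}$ select the followers' game built from $f_a$.

To give the two games a common initial law, start each follower in an independent pair $(i_0,i_1)$ of initial states, one from each game, and let leader action $a$ use only $i_a$. Steps 1–3 are unaffected, because they depend on the policy only through its average given $i_a$.

Take $c=\gamma/((q+1)q^2|E|)$, with $|E|$ the larger of the two edge counts, and $\epsilon=bc$. Then the costs lie in $[0,1]$, Assumption 2.1 holds with $C=1$, and $1/\epsilon$ is polynomially bounded.

If exactly one of $f_0,f_1$ is satisfiable, its action has gap greater than $b-\eta$ by Steps 2 and 3. So whenever $f$ is satisfiable, the restriction that the algorithm does *not* return is satisfiable. Repeating this for each variable and testing the final assignment decides satisfiability in polynomial time. $\square$

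Theorems 3.4 and 4.2 share a device for hiding a set. Write $[s]_0^1=\min(1,\max(0,s))$ and $Z=\{\zeta\in\mathbb R^n_+:\sum_j\zeta_j\le1\}$. For $1\le m\le n$ and $H\subseteq[n]$, define
$$
\rho(s)=\int_0^s[mr-1]_0^1\,dr,\qquad \psi(\zeta)=\sum_{j=1}^n\rho(\zeta_j),\qquad h_H(\zeta)=\sum_{j\in H}\zeta_j-\psi(\zeta).
$$
On $Z$, the function $\psi$ is convex, $h_H$ takes values in $[-1,1]$, and $h_\emptyset\le0$. If $|H|=m$ and $\zeta$ is the uniform distribution on $H$, then $h_H(\zeta)=1$ and $\nabla\psi(\zeta)=0$.

**Lemma 5.1.** *Let $0<\gamma<1$ and $\zeta\in Z$, and let $H$ be a uniformly random $m$-subset of $[n]$. Then*
$$
\mathbb P\big(h_H(\zeta)>\gamma\big)\le\Big(\frac{22m}{\gamma^2n}\Big)^{\gamma m/4}.
$$

*Proof.* We may assume that the base on the right is less than 1. Since $\rho\ge0$ and $s-\rho(s)\le\min(s,2/m)$, we have $h_H(\zeta)\le\sum_{j\in H}\min(\zeta_j,2/m)$.

The set $I=\{j:\zeta_j>\gamma/(2m)\}$ has at most $2m/\gamma$ elements, and $H\setminus I$ contributes at most $\gamma/2$ to this sum. So $h_H(\zeta)>\gamma$ forces $|H\cap I|\ge r:=\lceil\gamma m/4\rceil$. The probability of this is at most
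$$
\binom{|I|}{r}\Big(\frac mn\Big)^r\le\Big(\frac{e|I|m}{rn}\Big)^r\le\Big(\frac{8em}{\gamma^2n}\Big)^r. \qquad\square
$$

**Lemma 5.2.** *Let $\Pi$ and $\Sigma$ be linear maps that send a simplex into a convex set $K$ and into $Z$, respectively. Let $G=(G^1,G^2)$ be a monotone map on $K\times[-1,1]$ whose last coordinate satisfies $G^2\le M$. Then*
$$
F^H(L)=\Pi^\top G^1+\Sigma^\top\big(G^2\,\mathbf 1_H+(M-G^2)\nabla\psi(\Sigma L)\big), \tag{5.3}
$$
*with $G$ evaluated at $(\Pi L,h_H(\Sigma L))$, is monotone.*

*Proof.* Take $L$ and $\bar L$, and mark the quantities attached to $\bar L$ by a bar. Put $\zeta=\Sigma L$ and $d=\psi(\zeta)-\psi(\bar\zeta)$. By convexity,
$$
\langle\nabla\psi(\zeta),\zeta-\bar\zeta\rangle\ge d\ge\langle\nabla\psi(\bar\zeta),\zeta-\bar\zeta\rangle .
$$
Both $M-G^2$ and $M-\bar G^2$ are nonnegative. Hence $\langle F^H(L)-F^H(\bar L),L-\bar L\rangle$ is at least
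$$
\langle G^1-\bar G^1,\Pi L-\Pi\bar L\rangle+(G^2-\bar G^2)\big(\langle\mathbf 1_H,\zeta-\bar\zeta\rangle-d\big).
$$
The last factor equals $h_H(\zeta)-h_H(\bar\zeta)$. The expression is therefore nonnegative by the monotonicity of $G$. $\square$

**Proof of Theorem 3.4.** The follower actions are $0,\dots,n$. Let $\Sigma L=(L(1),\dots,L(n))$ and $\Pi L=u=\sum_{j\ge1}L(j)$. The leader's reward is $1-u$.

**Step 1.** We construct the costs. Put $\gamma=\eta/2<1/4$ and $\varphi(s)=\int_0^s[r/\gamma]_0^1\,dr$. Define
$$
\Psi(u,h)=c\,\big(y+\varphi(A)\big),\qquad\text{where } y=b\,\varphi(h-\gamma),\quad A=u-(1-b+\gamma)-y .
$$
The expression $y+\varphi(A)$ is convex in $(u,y)$ and nondecreasing in $y$, and $y$ is convex in $h$. So $\Psi$ is convex. Its gradient $G$ is given by
$$
G^1=c\,\varphi'(A),\qquad G^2=\epsilon\,\varphi'(h-\gamma)\big(1-\varphi'(A)\big)\in[0,\epsilon].
$$
Define $F^H$ by (5.3) with $M=\epsilon$. It is monotone by Lemma 5.2, and it is the gradient of $\Psi(u,h_H)+\epsilon\psi$. The followers' costs are
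$$
\bar F^H(L)=(1-\gamma)F^H(L)+\gamma\epsilon L ,
$$
which is the gradient of a strongly convex function. Note that $\bar F^H(L)=\bar F^\emptyset(L)$ whenever $h_H(\Sigma L)\le\gamma$.

**Step 2.** We bound the Lipschitz constant with respect to $\|\cdot\|_\infty$. On $Z$ we have $\|\nabla\psi\|_1\le\sum_jm\zeta_j\le m$, so $h_H$ is $2m$-Lipschitz. Since $u=1-L(0)$ and $b\le1/2$, $A$ is also $2m$-Lipschitz. Hence $G^1$ and $G^2$ are both $2mc/\gamma$-Lipschitz.

Coordinate $0$ of $F^H$ vanishes, and coordinate $j\ge1$ equals
$$
G^1+G^2\mathbf 1_H(j)+(\epsilon-G^2)\rho'(L(j)).
$$
So $\bar F^H$ has Lipschitz constant at most $4mc/\gamma+\epsilon m+\gamma\epsilon\le5mc/\gamma=10mc/\eta$.

**Step 3.** Let $|H|=m$ and let $L$ be uniform on $H$. Then $u=h_H=1$ and $A=\gamma(3b/2-1)<0$, so $F^H(L)=\epsilon\mathbf 1_H$. All entries of $\bar F^H(L)$ lie in $[0,\epsilon]$. Thus $L$ is an $\epsilon$-Nash flow, and $J_\epsilon=0$.

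Let $H=\emptyset$ and $u\ge1-b+2\gamma$. Then $y=0$ and $G^1=c$. Each nonzero action costs at least $(1-\gamma)c$, and action $0$ costs between $0$ and $\gamma\epsilon$. The exploitability is at least
$$
u(1-\gamma)c-\gamma\epsilon>c(u-2\gamma)\ge\theta .
$$
Thus $J_\theta\ge b-\eta$ for the costs $\bar F^\emptyset$.

**Step 4.** Draw a leader action $a^*$ and an $m$-subset $H$, uniformly and independently. Give $a^*$ the costs $\bar F^\emptyset$ and every other action the costs $\bar F^H$. By Step 3, every action other than $a^*$ has gap at least $b-\eta$.

Fix the algorithm's random choices and run it with all queries answered by $\bar F^\emptyset$. The resulting queries and output do not depend on $(a^*,H)$. The true run is identical unless one of these queries has $h_H>\gamma$. By Lemma 5.1 this has probability at most $Q(88m/(\eta^2n))^{\eta m/8}$. The fixed output equals $a^*$ with probability $1/k$. $\square$

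**Proof of Corollary 3.5.** The polynomial bound is Theorem 3.1, since $C/\epsilon=O(m)=O(n)$. By Theorem 3.4 with $k=2$, success probability $2/3$ requires
$$
Q\ge\frac16\Big(\frac{\eta^2n}{88m}\Big)^{\eta m/8}=\exp\big(\Omega(m\log(n/m))\big).
$$

For the upper bound let $m'=\lceil4C/\epsilon'\rceil=\Theta(m)$. Group the distributions $L$ according to the integer vector $\lfloor m'L\rfloor$. There are at most $\binom{n+1+m'}{m'}=\exp(O(m\log(n/m)))$ groups. One query per group and leader action determines the costs everywhere to within $\epsilon'/4$, and hence the exploitability to within $\epsilon'/2$.

The flows with estimated exploitability at most $\epsilon+\epsilon'/2$ include all $\epsilon$-Nash flows and are all $\theta$-Nash flows. The infimum $\hat J(a)$ of $R^a$ over them thus lies in $[J_\theta(a),J_\epsilon(a)]$. A maximizer of $\hat J$ has gap at most $0$. $\square$

For a general game there is no potential to work with. The next lemma supplies the map $G$ instead.

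**Lemma 5.3.** *Let $F$ be monotone and Lipschitz on $\Delta$. Let $x\in\Delta$, $w\in\mathbb R^{\mathcal S\times\mathcal A}$, $e\in\mathbb R$ and $0<\gamma<1/4$ satisfy*
$$
\langle F(p)-w,p-x\rangle+(1-2\gamma)e\ge\gamma\quad\text{for all }p\in\Delta .
$$
*Then there is a monotone Lipschitz map $G$ on $\Delta\times[-1,1]$ with $G(x,1)=(w,e)$, and with $G(p,h)=(F(p),0)$ whenever $h\le\gamma$.*

*Proof.* Norms are Euclidean. The function
$$
\Xi(p,h)=\tfrac12\big(h+\tfrac\gamma2\|p\|^2-\tfrac{3\gamma}2\big)_+^2
$$
is convex. On $\Delta\times[-1,1]$ its gradient is Lipschitz and vanishes for $h\le\gamma$. For $\kappa>0$, the map $G^-=(F,0)+\kappa\nabla\Xi$ is monotone and Lipschitz.

On the slice $D=\Delta\times\{2\gamma\}$ we have $\Xi=\frac{\gamma^2}8(1+\|p\|^2)^2$, which is strongly convex. So $G^-$ is strongly monotone on $D$. By hypothesis we can take $\kappa$ so small that
$$
\langle G^-(\omega)-(w,e),\ \omega-(x,1)\rangle\ge\gamma/2\quad\text{for all }\omega\in D. \tag{5.4}
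$$

Define $G^+$ on $D\cup\{(x,1)\}$ to be $G^-$ on $D$ and $(w,e)$ at $(x,1)$. For some $\delta>0$, all pairs of points in this set satisfy
$$
\langle G^+(\omega)-G^+(\omega'),\omega-\omega'\rangle\ge\delta\|G^+(\omega)-G^+(\omega')\|^2 . \tag{5.5}
$$
For pairs in $D$ this follows from strong monotonicity and the Lipschitz bound. For the other pairs it follows from (5.4) and boundedness.

Inequality (5.5) says exactly that $\mathrm{id}-2\delta G^+$ is 1-Lipschitz. By Kirszbraun's theorem [14], a 1-Lipschitz map from a subset of a Euclidean space into that space has a 1-Lipschitz extension to the whole space. So $G^+$ extends with (5.5) preserved, and the extension is monotone and Lipschitz.

Let $G=G^-$ for $h\le2\gamma$ and $G=G^+$ for $h\ge2\gamma$. The two maps agree on $D$. Splitting any segment where it crosses $D$ shows that $G$ is monotone and Lipschitz. $\square$

**Proof of Theorem 4.2.** We first note that $\underline J_\epsilon$ is continuous in $\epsilon>0$. Let $x^0$ be a Nash flow, so that $\Gamma(x^0,F(x^0))=0$. Suppose $0<\epsilon_1<\epsilon_2$ and $\Gamma(x,w)\le\epsilon_2$. Moving $(x,w)$ a fraction $1-\epsilon_1/\epsilon_2$ of the way to $(x^0,F(x^0))$ gives a point with $\Gamma\le\epsilon_1$. The claim follows because $\underline J_\epsilon$ is nonincreasing and $R$ is uniformly continuous.

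**Part 1.** Choose $\epsilon_1>\epsilon$ with $\underline J_{\epsilon_1}>v$. For $y\in\Delta^{T+1}$, let $E_y$ be the set of $(x,w)\in X\times\mathbb R^N$ such that $R(x)\le v$ and
$$
\langle F(y),x-y\rangle+\langle w,y-z\rangle\le\epsilon\quad\text{for all }z\in X. \tag{5.6}
$$
Triangulate $\Delta^{T+1}$ so finely that, for every $x\in X$, the function $y\mapsto\langle F(y),x-y\rangle$ varies by at most $\epsilon_1-\epsilon$ on each simplex. Let $Y$ be the finite set of vertices.

Suppose $(x,w)\in\bigcap_{y\in Y}E_y$. The second term of (5.6) is affine in $y$, so taking convex combinations over the vertices of each simplex gives $\Gamma(x,w)\le\epsilon_1$. Then $R(x)\ge\underline J_{\epsilon_1}>v$, a contradiction. So the intersection is empty. If $R$ is convex, the sets $E_y$ are convex subsets of $\mathbb R^{2N}$, and by Helly's theorem we may shrink $Y$ to at most $2N+1$ points.

We claim that $\{\tilde y:y\in Y\}$ is a certificate for $v$ in any refinement. Let $F'$ be monotone costs on the duplicated actions with $F'(\tilde y)=\Pi^\top F(y)$ for $y\in Y$. Let $x'$ be an $\epsilon$-Nash flow for $F'$, and let $w$ be the average of $F'(x')$ over copies. For $y\in Y$ and $z\in X$,
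$$
\begin{aligned}
\langle F(y),\Pi x'-y\rangle+\langle w,y-z\rangle&=\langle F'(\tilde y),x'-\tilde y\rangle+\langle F'(x'),\tilde y-\tilde z\rangle\\
&\le\langle F'(x'),x'-\tilde z\rangle\le\epsilon .
\end{aligned}
$$
So $(\Pi x',w)$ satisfies (5.6) for all $y\in Y$. Since the intersection is empty, $R(\Pi x')>v$.

**Part 2.** By continuity there is $(x,w)$ with $R(x)<v$ and $\Gamma(x,w)<\epsilon$. With $\Gamma_t$ as in (4.2), put $e_t=(\Gamma_t+\gamma)/(1-2\gamma)>0$. Choose $\gamma\in(0,1/4)$ so small that
$$
\sum_te_t+\max_{z\in X}\langle w,x-z\rangle\le\epsilon . \tag{5.7}
$$
Lemma 5.3 applied to $(F_t,x_t,w_t,e_t)$ gives maps $G_t$. Let $M\ge0$ bound their last coordinates. None of these objects depends on $n$.

For large $n$ let $m=\lfloor\gamma^2n/44\rfloor$. For a distribution $L$ on $\mathcal S\times\mathcal A\times[n]$, let $(\Sigma L)_j=\sum_{s,\alpha}L(s,\alpha,j)$. Define $F^H_t$ from $G_t$ by (5.3). These costs are monotone by Lemma 5.2. They are $O(n)$-Lipschitz, because $\Pi$, $h_H\circ\Sigma$ and $\nabla\psi\circ\Sigma$ are $O(n)$-Lipschitz, $\nabla\psi$ is bounded, and the $G_t$ are fixed bounded Lipschitz maps.

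For $H=\emptyset$ the costs are
$$
F^\emptyset_t(L)(s,\alpha,j)=F_t(\Pi L)(s,\alpha)+M\rho'\big((\Sigma L)_j\big).
$$
The second term is nonnegative and vanishes on each copy of mass at most $1/n$. Such a copy exists at every time. The best-response cost against a flow $x'$ is therefore the same as the best-response cost against $\Pi x'$ in $\mathcal M$. Hence the exploitability of $x'$ is at least $g(\Pi x')$, with equality if $x'$ is evenly split. So $F^\emptyset$ defines a refinement of $\mathcal M$.

For $|H|=m$, let $x^H$ be the flow that splits $x$ evenly among the copies in $H$. Then $h_H=1$ and $\nabla\psi=0$ at every time, so
$$
F^H_t(x^H_t)(s,\alpha,j)=w_t(s,\alpha)+e_t\mathbf 1_H(j).
$$
By (5.7), $x^H$ is an $\epsilon$-Nash flow for $F^H$. The leader's objective under $F^H$ is thus at most $R(x)<v$.

Finally, $F^H_t(L)=F^\emptyset_t(L)$ whenever $h_H(\Sigma L)\le\gamma$. By Lemma 5.1, a given query distinguishes $F^\emptyset$ from at most a fraction $(T+1)2^{-\gamma m/4}$ of the costs $F^H$. A certificate for $v$ must distinguish $F^\emptyset$ from all of them. Its size is therefore at least $2^{\gamma m/4}/(T+1)$. $\square$

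## 6 Discussions

The same constant governs the principal–agent problem raised at the end of [11], in which the leader also selects the equilibrium. Let Assumption 2.1 hold, and let the principal's reward be $\langle\lambda^a,x\rangle\in[0,1]$, with $\lambda^a\in[-1,1]^N$. Write $V^+(\epsilon)$ for its maximum over actions and $\epsilon$-Nash flows.

By (5.2), the best of the flows $y^a$ is a $\theta$-Nash flow with reward at least $(1-b)V^+(\epsilon)-\eta$. Conversely, take the reward $u$ in Steps 1–3 of the proof of Theorem 3.3. They show that, for any small fixed $\gamma>0$, it is NP-hard to distinguish $V^+(\epsilon)=1$ from $V^+(\theta)\le1-b+2\gamma$. For a fixed rational ratio $\epsilon'/\epsilon$, the principal's approximation threshold is therefore
$$
1-b=\frac{\epsilon+\epsilon'}{2\epsilon+\epsilon'},
$$
even when she has a single action.

Monotonicity is what makes a nontrivial guarantee possible. In the proof of Theorem 3.4, let action $0$ be free and give every other action the cost $\frac\theta\eta(1-\varphi'(h_H-\gamma))$. These costs are Lipschitz but in general not monotone. For $H=\emptyset$ they give $J_\theta=1-\eta$. For $|H|=m$ the uniform distribution on $H$ is an exact equilibrium, so $J_\epsilon=0$. Step 4 then applies with $1-\eta$ in place of $b-\eta$, whatever the relaxation.

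Two questions remain open. One is the threshold for polynomial congestion costs of a fixed degree at least two. The other is the threshold for structured classes in which the followers' transitions depend on the population, where the set of flows need not be convex. Related bounds on the inefficiency of approximate equilibria [15] and the smoothness arguments of [17] may be useful for the first.
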